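\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{cite}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\X}{\mathcal{X}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Optimal Small-Ball Bounds on the Bayesian Risk via $f$--Divergences along Chains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Vandenbroucque, Esposito and Gastpar bound the Bayesian risk from below by combining an $f$--Mutual Information with a small-ball probability. We show that, if the loss obeys the triangle inequality, the information can be measured between the two ends of a chain of parameters and observations. Their theorem follows from the case of a single link. The new bound equals the smallest risk of a metric loss compatible with the given integrated small-ball probabilities, so no other measure of information can improve it. For memoryless models we obtain a sharp single-letter form. In the $d$-dimensional Gaussian model the bound is within a factor $3$ of the risk for every norm. For the maximum norm, bounds that compare the joint law with a product law lose a factor of order $\sqrt{\log d}$.
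\end{abstract}

\section{Introduction}
This paper concerns finite-sample lower bounds on the risk of Bayesian estimation. A well-established way to obtain them \cite{XR,CGZ,VEG,EVG,Esp} is to split the problem in two:
\begin{itemize}
\item the observation model enters through a measure of information, which ignores the loss;
\item the loss enters through a small-ball probability, which ignores the observation model.
\end{itemize}
Our starting point is \cite[Theorem 1]{VEG}, where the measure is an $f$--Mutual Information. Its successors \cite{EVG,Esp} use other ways of comparing the joint law of parameter and observation with a product law. We determine the best bound of this split form when the model may be used in any way at all. For losses that obey the triangle inequality, such as the absolute error in both examples of \cite{VEG}, the answer can exceed all those comparisons by an unbounded factor.

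The idea is as follows. If a good estimator exists, two parameters that tend to produce the same observation must be close. The same then holds for parameters joined by a short chain of such steps. The ends of the chain, however, can be far less dependent than the parameter and the observation are, and this conflicts with a small-ball probability being small. Theorem~\ref{thm:main} turns this into a bound, Theorem~\ref{thm:opt} shows that the bound is optimal, and Theorem~\ref{thm:iid} gives its single-letter form. We then construct short chains for the Bernoulli and Gaussian models in every dimension.

\section{Background and definitions}
Parameters and observations take values in standard Borel spaces, all maps are measurable, and logarithms are natural.

\subsection{$f$--Divergences}
\begin{definition}
Let $\mu,\nu$ be probability measures, and write $\mu=r\nu+\mu^\perp$ with $\mu^\perp$ singular with respect to $\nu$. For convex $f$,
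\begin{equation}
D_f(\mu\|\nu)=\int f(r)\,d\nu+f'(\infty)\,|\mu^\perp|,
\end{equation}
where $|\mu^\perp|$ is the total mass. The $f$--Mutual Information is $I_f(W,X)=D_f(P_{WX}\|P_WP_X)$.
\end{definition}
The function $f(t)=(t-\gamma)_+$, with $\gamma\ge0$, gives the Hockey-Stick Divergence $E_\gamma$. It satisfies
\begin{equation}\label{eq:hs}
1-E_\gamma(\mu\|\nu)=\int\min(r,\gamma)\,d\nu=\int_0^\gamma\nu(r>t)\,dt .
\end{equation}

\subsection{Problem Setting - the Bayesian framework}\label{sec:setting}
A parameter $W\in\W$ and an observation $X\in\X$ have joint law $P_{WX}$. For a loss $\ell:\W\times\hat\W\to[0,\infty)$, the risks with and without the observation are
\begin{equation}
R=\inf_{\phi:\X\to\hat\W}\E\,\ell(W,\phi(X)),\qquad R_0=\inf_{\hat w}\E\,\ell(W,\hat w).
\end{equation}
The small-ball probabilities are $L_W(\hat w,\rho)=P_W(\ell(W,\hat w)\le\rho)$ and $L_W(\rho)=\sup_{\hat w}L_W(\hat w,\rho)$.

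Let $f$ be convex and nondecreasing on $[0,\infty)$, with $f(1)=0$. Put $f^\star(0)=-f(0)$, $f^{-1}(y)=\inf\{t\ge0:f(t)>y\}$ and
\begin{equation}
G_f(I,L)=L\,f^{-1}\!\left(\frac{I+(1-L)f^\star(0)}{L}\right).
\end{equation}
In this notation, \cite[Theorem 1]{VEG} says that every estimator $\hat W$ and every $\rho>0$ satisfy
\begin{equation}\label{eq:source}
\E\,\ell(W,\hat W)\ge\rho\Big(1-G_f\big(I_f(W,\hat W),\,\E L_W(\hat W,\rho)\big)\Big).
\end{equation}

\begin{definition}
A loss is \emph{metric} if, for all $w,w',\hat w,\hat w'$,
\begin{equation}\label{eq:metric}
\ell(w,\hat w)\le\ell(w,\hat w')+\ell(w',\hat w')+\ell(w',\hat w).
\end{equation}
\end{definition}
This covers $\ell(w,\hat w)=\mathsf d(g(w),\hat w)$ for every pseudo-metric $\mathsf d$ and every map $g$, and hence the estimation of any functional in any norm. Truncating a metric loss, or adding a positive constant to it, preserves \eqref{eq:metric}.

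\begin{definition}
Let $L:[0,\infty)\to[0,1]$ be nondecreasing. A loss is \emph{$L$-spread} if, for all $\hat w$ and $\rho\ge0$,
\begin{equation}\label{eq:spread}
\E\big(\rho-\ell(W,\hat w)\big)_+\le\int_0^\rho L(t)\,dt .
\end{equation}
\end{definition}
The left side equals $\int_0^\rho L_W(\hat w,t)\,dt$. Thus a loss is $L$-spread whenever $L\ge L_W$.

\begin{definition}
A \emph{chain} is a random sequence
\[
W_1,X_1,W_2,X_2,\dots,W_K,X_K
\]
with $W_i\in\W$, $X_i\in\X$ and a possibly random $K\ge1$. Its \emph{links} are the $2K-1$ pairs $(W_i,X_i)$, $i\le K$, and $(W_{i+1},X_i)$, $i<K$. Its \emph{ends} are $U=W_1$ and $Y=X_K$. It has \emph{load} $\kappa>0$ if
\begin{equation}\label{eq:load}
\E[\text{number of links in }A]\le\kappa\,P_{WX}(A)
\end{equation}
for all $A\subset\W\times\X$. It is \emph{stationary of length $m$} if $2K-1=m$ is fixed and every link has law $P_{WX}$.
\end{definition}
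No Markov property is required. A stationary chain of length $m$ has load $m$. The \emph{trivial chain} is $(W,X)$ itself.

\subsection{Related Works}
Small-ball bounds were developed with Mutual Information in \cite{XR}, with $f$--informativities in \cite{CGZ}, and with $E_\gamma$ in \cite{AAC}. The journal version \cite{EVG} of \cite{VEG} also treats Sibson's Mutual Information. Recently, Esposito \cite{Esp} derived informativity and Sibson bounds from a single Neyman--Pearson converse, and \cite{BOS} replaced the small-ball event by a bounded transform of the loss. The generalized rate-distortion bounds of Ziv and Zakai \cite{ZZ} use the whole prior together with $I_f$. Our bound for the trivial chain is the Neyman--Pearson converse integrated over the radius, and we do not claim that case as new.

Routing along paths with controlled load comes from the analysis of Markov chains \cite{Sin} and of metric embeddings \cite{LLR,Ball}. The linear program in the proof of Theorem~\ref{thm:opt} is a variant of the spreading metrics of \cite{ENRS}. Alternating between model and posterior was used by Eaton \cite{Eat} to study admissibility, and the associated spectrum was used for estimation bounds in \cite{PIC}. The Gaussian rotation in Section~\ref{sec:gauss} goes back to Maurey and Pisier \cite{Pis}. Kindler and O'Donnell \cite{KO} used it to prove an inequality like \eqref{eq:gauss} for indicator functions. Bounds of the form $R\ge cR_0$ for Bregman losses in Gaussian noise are studied in \cite{LZ}. We know of no earlier work that measures information between the ends of a chain to bound the Bayesian risk, or that identifies the optimal bound of the split form for metric losses.

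Some bounds use the way in which a particular loss is aligned with the model, such as the van Trees inequality and the conditional bounds of \cite{XR,EVG}. They are not of the split form, and our optimality statements do not concern them.

\section{The lower bounds}
For a probability measure $\mu$ on $\W$ and a nondecreasing $L$, let
\begin{equation}\label{eq:psi}
\Psi_L(\mu)=\int_0^\infty\sup_{\gamma\ge0}\big[1-E_\gamma(\mu\|P_W)-\gamma L(\rho)\big]\,d\rho .
\end{equation}
The integrand is nonnegative and nonincreasing in $\rho$. Moreover, $\Psi_L(P_W)=\int_0^\infty(1-L)$.

\begin{theorem}\label{thm:main}
In the setting of Sec.~\ref{sec:setting}, let $(U,Y)$ be the ends of a chain with load $\kappa$. Assume that $\ell$ is metric or that $K=1$. Then every estimator $\phi$ satisfies
\begin{equation}\label{eq:main1}
\E\,\ell(W,\phi(X))\ge\frac1\kappa\,\E\,\Psi_{L_W(\phi(Y),\cdot)}(P_{U|Y}).
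\end{equation}
If $\ell$ is $L$-spread, then
\begin{equation}\label{eq:main2}
R\ge\frac1\kappa\,\E\,\Psi_L(P_{U|Y}).
\end{equation}
\end{theorem}

The proof uses a form of the Hardy--Littlewood rearrangement inequality. Since $L$ is nondecreasing, we have
\begin{equation}\label{eq:Lambda}
\Lambda(u):=\int_0^\infty(u-L(\rho))_+\,d\rho=\sup_{\rho\ge0}\Big(\rho u-\int_0^\rho L\Big).
\end{equation}

\begin{lemma}\label{lem:rearr}
For $h:\W\to[0,\infty)$, consider the conditions:
\begin{enumerate}
\item[(i)] $\E(\rho-h(W))_+\le\int_0^\rho L$ for all $\rho\ge0$;
\item[(ii)] $\int_S h\,dP_W\ge\Lambda(P_W(S))$.
\end{enumerate}
If (i) holds, then (ii) holds for every set $S$, and $\int h\,d\mu\ge\Psi_L(\mu)$ for every $\mu$. If (ii) holds for the sets $S=\{h<\rho\}$, then (i) holds.
\end{lemma}
\begin{proof}
Assume (i). Integrating $h\ge\rho-(\rho-h)_+$ over $S$ and using \eqref{eq:Lambda} gives (ii). If $r$ is the density of the absolutely continuous part of $\mu$, then
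\begin{align*}
\int h\,d\mu&\ge\int_0^\infty\!\int_{\{r>t\}}h\,dP_W\,dt\\
&\ge\int_0^\infty\!\!\int_0^\infty\big(P_W(r>t)-L(\rho)\big)_+\,dt\,d\rho ,
\end{align*}
and this is at least $\Psi_L(\mu)$ by \eqref{eq:hs}. For the converse, take $S=\{h<\rho\}$. Then $\E(\rho-h)_+\le\rho P_W(S)-\Lambda(P_W(S))$, which is at most $\int_0^\rho L$ by \eqref{eq:Lambda}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For $i<K$, inequality \eqref{eq:metric} gives
\begin{multline*}
\ell(U,\phi(X_{i+1}))\le\ell(U,\phi(X_i))\\
+\ell(W_{i+1},\phi(X_i))+\ell(W_{i+1},\phi(X_{i+1})).
\end{multline*}
By induction, $\ell(U,\phi(Y))$ is at most the sum of $\ell(w,\phi(x))$ over all links $(w,x)$. For $K=1$ this needs no assumption on $\ell$. By \eqref{eq:load},
\[
\E\,\ell(U,\phi(Y))\le\kappa\,\E\,\ell(W,\phi(X)).
\]
Condition on $Y=y$, and apply Lemma~\ref{lem:rearr} with $h=\ell(\cdot,\phi(y))$ and $\mu=P_{U|Y=y}$. Condition (i) holds with equality for the function $L_W(\phi(y),\cdot)$, which gives \eqref{eq:main1}. It holds for $L$ if $\ell$ is $L$-spread, which gives \eqref{eq:main2}.
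\end{proof}

Any $f$--Divergence between the ends of the chain can now be used.

\begin{corollary}\label{cor:f}
Keep the assumptions of Theorem~\ref{thm:main}, and let $f$ be as in \eqref{eq:source}. Let $I=D_f(P_{UY}\|P_WP_Y)$, and let $\bar L(\rho)\in(0,1]$ be an upper bound on $\E L_W(\phi(Y),\rho)$. Then, for every $\rho>0$,
\begin{align}
\E\,\ell(W,\phi(X))&\ge\frac\rho\kappa\big(1-G_f(I,\bar L(\rho))\big),\label{eq:f1}\\
\E\,\ell(W,\phi(X))&\ge\frac1\kappa\int_0^\infty\big(1-G_f(I,\bar L(t))\big)_+\,dt .\label{eq:f2}
\end{align}
\end{corollary}
\begin{proof}
The right side of \eqref{eq:main1} is $\kappa^{-1}\int_0^\infty g$, where $g$ is nonnegative and nonincreasing. It therefore suffices to prove $g(\rho)\ge1-G_f(I,\bar L)$, with $\bar L=\bar L(\rho)$. Using one $\gamma$ for all values of $Y$ gives
\[
g(\rho)\ge1-e_\gamma-\gamma\bar L,\qquad e_\gamma=E_\gamma(P_{UY}\|P_WP_Y).
\]
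Put $y=(I-(1-\bar L)f(0))/\bar L$, so that $y\ge0\ge f(0)$. Take any $t$ with $f(t)>y$; if there is none, the claim is trivial. The right derivative $s$ of $f$ at $t$ satisfies $s\ge(f(t)-f(0))/t>0$. Hence $\gamma=t-(f(t)-f(0))/s$ is nonnegative, and for all $u\ge0$,
\[
f(u)\ge\max\{f(0),\,f(t)+s(u-t)\}=f(0)+s(u-\gamma)_+ .
\]
It follows that $I\ge f(0)+se_\gamma$, and so
\[
e_\gamma+\gamma\bar L\le\bar Lt+\bar L\,\frac{y-f(t)}{s}<\bar Lt .
\]
Taking the infimum over $t$ concludes the proof.
\end{proof}

\begin{remark}
Regard $\hat W$ as the observation and take the trivial chain. Then \eqref{eq:f1} is \eqref{eq:source}, for an arbitrary loss. Next, let $Q$ be any law on $\X$. Choosing $\gamma\,(dQ/dP_Y)(Y)$ for the parameter in \eqref{eq:psi} shows that \eqref{eq:main2} is at least
\[
\frac1\kappa\int_0^\infty\sup_{Q,\gamma}\big[1-E_\gamma(P_{UY}\|P_WQ)-\gamma L(\rho)\big]\,d\rho .
\]
For the trivial chain and $L=L_W$, the integrand is, for almost every $\rho$, the converse of \cite[Theorem 3.1]{Esp}. So Theorem~\ref{thm:main} also contains the risk bounds that follow from that converse. Finally, a convex increasing function of a metric loss, such as the squared error, is reduced to the metric case by Jensen's inequality.
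\end{remark}

One family of chains is available in every model. Suppose that $\chi^2(W,X)<\infty$. Let $1=\lambda_0\ge\lambda_1\ge\dots$ be the squared singular values of the operator $Tg=\E[g(X)|W]$ from $L^2(P_X)$ to $L^2(P_W)$. Their sum is $1+\chi^2(W,X)$.

\begin{corollary}\label{cor:gibbs}
For every metric loss and every odd $m$,
\begin{equation}
R\ge\frac1m\int_0^\infty\Big(1-\sqrt{L_W(\rho)\textstyle\sum_i\lambda_i^m}\,\Big)_+\,d\rho .
\end{equation}
\end{corollary}
\begin{proof}
Draw $W_1\sim P_W$, and then alternately $X_i\sim P_{X|W=W_i}$ and $W_{i+1}\sim P_{W|X=X_i}$. This gives a stationary chain of length $m=2K-1$, with $\E[g(Y)|U]=(TT^*)^{K-1}Tg$. The squared Hilbert--Schmidt norm of this operator is $1+\chi^2(U,Y)=\sum_i\lambda_i^m$. Apply \eqref{eq:f2} with $f(t)=t^2-1$, for which $G_f(I,L)=\sqrt{L(1+I)}$, and let $\bar L\downarrow L_W$.
\end{proof}
The case $m=1$ implies the $\chi^2$ bound of \cite[Corollary 1]{VEG}.

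We now show that \eqref{eq:main2} cannot be improved. The hypothesis below holds for all discrete models and for both examples of Section~\ref{sec:examples}.

\begin{theorem}\label{thm:opt}
Let $\W$ and $\X$ be Polish, and suppose that $P_{WX}$ has a lower semicontinuous density $r$ with respect to $P_WP_X$. Let $L:[0,\infty)\to[0,1]$ be nondecreasing, with $\int_0^\infty(1-L)<\infty$. Then
\begin{equation}\label{eq:opt}
\sup_{\text{chains}}\frac{\E\,\Psi_L(P_{U|Y})}{\kappa}=\inf_{\ell}R ,
\end{equation}
where the infimum is over all metric $L$-spread losses, with arbitrary $\hat\W$.
\end{theorem}
In other words, consider any lower bound on $R$ that holds for all metric losses and uses the loss only through \eqref{eq:spread}. However it depends on $P_{WX}$, it is at most the best bound in \eqref{eq:main2}.

\begin{proof}
Theorem~\ref{thm:main} gives ``$\le$''. For the reverse inequality, fix $\bar\rho,\varepsilon>0$ and put $\eta=\int_{\bar\rho}^\infty(1-L)$. We will find a number $V$, a loss with $R\le V+\eta+\bar\rho\varepsilon$, and a chain whose bound is at least $V$. Letting $\varepsilon\to0$ and then $\bar\rho\to\infty$ proves the theorem.

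\emph{Step 1: a finite graph.} Let $(O_i)$ and $(O'_j)$ be countable bases of $\W$ and $\X$. By lower semicontinuity, the functions
\[
\max_{i,j\le k}\ \one_{O_i\times O'_j}\,\min\Big\{k,\inf_{O_i\times O'_j}r\Big\}
\]
increase to $r$ as $k\to\infty$. Hence there are finite partitions $\mathcal A$ of $\W$ and $\mathcal B$ of $\X$, and a function $0\le r_0\le r$ that is constant on each $a\times b$ with $a\in\mathcal A$, $b\in\mathcal B$, such that $\int(r-r_0)\,dP_WP_X\le\varepsilon$. Give the edge $(a,b)$ of the complete bipartite graph on $\mathcal A,\mathcal B$ the capacity
\[
c(a,b)=\int_{a\times b}r_0\,dP_WP_X .
\]

\emph{Step 2: a linear program.} A \emph{demand} $j$ consists of a cell $b_j\in\mathcal B$, a union $S_j$ of cells of $\mathcal A$, and a simple path $p_{j,a}$ from each cell $a\subset S_j$ to $b_j$. There are finitely many demands. For edge lengths $t(e)\ge0$, let $t(p)$ be the length of a path $p$. Let $V$ be the minimum of $\sum_ec(e)t(e)$ subject to
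\begin{equation}\label{eq:primal}
\sum_{a\subset S_j}P_W(a)\,t(p_{j,a})\ge\Lambda(P_W(S_j))\quad\text{for all }j .
\end{equation}
The choice $t\equiv\Lambda(1)<\infty$ is feasible, because $\Lambda(u)\le u\Lambda(1)$. By linear programming duality there are weights $y_j\ge0$ with $\sum_jy_j\Lambda(P_W(S_j))=V$ and
\begin{equation}\label{eq:dual}
\sum_jy_j\sum_{a\subset S_j}P_W(a)\,\one\{e\in p_{j,a}\}\le c(e)\quad\text{for all }e .
\end{equation}

\emph{Step 3: the loss.} Take an optimal $t$. Let $\dist(w,b)$ be the length of a shortest path from the cell containing $w$ to $b$. Set $\hat\W=\mathcal B$ and
\[
\ell(w,b)=\min\{\dist(w,b),\bar\rho\}+\eta .
\]
This loss is metric. By \eqref{eq:primal} and the last part of Lemma~\ref{lem:rearr}, $\dist$ is $L$-spread. If $\rho\le\bar\rho+\eta$, then $(\rho-\ell)_+\le(\rho-\dist)_+$, so \eqref{eq:spread} holds for $\ell$. If $\rho>\bar\rho+\eta$, then
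\begin{align*}
\E(\rho-\ell(W,b))_+&=\E(\bar\rho-\dist(W,b))_++\rho-\bar\rho-\eta\\
&\le\int_0^{\bar\rho}L+\int_{\bar\rho}^\rho L .
\end{align*}
Thus $\ell$ is $L$-spread. Since $\dist(w,b)\le t(a,b)$ for $w\in a$, the estimator that reports the cell of $X$ has risk at most $V+\bar\rho\varepsilon+\eta$.

\emph{Step 4: the chain.} We may assume $V>0$, so that $Z=\sum_jy_jP_W(S_j)>0$. Choose a pair $(j,a)$ with $a\subset S_j$ with probability $y_jP_W(a)/Z$. Then, independently for each vertex of $p_{j,a}$, draw a point from $P_W$ or $P_X$ conditioned on that cell. By \eqref{eq:dual}, only edges of positive capacity occur, so these conditional laws exist. Again by \eqref{eq:dual}, the expected counting measure of the links is at most $Z^{-1}r_0P_WP_X\le Z^{-1}P_{WX}$. The resulting chain thus has load $\kappa=1/Z$.

On the event $Y\in b$, the law $P_{U|Y}$ has density
\begin{equation}\label{eq:density}
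\frac{1}{Z\,P_Y(b)}\sum_{j:\,b_j=b}y_j\one_{S_j}
\end{equation}
with respect to $P_W$. For any $\mu$ with a density $\sum_jz_j\one_{S_j}$, where $z_j\ge0$, we claim that
\begin{equation}\label{eq:super}
\Psi_L(\mu)\ge\sum_jz_j\Lambda(P_W(S_j)).
\end{equation}
Indeed, at radius $\rho$ let $\gamma$ be the sum of the $z_j$ with $P_W(S_j)>L(\rho)$. By \eqref{eq:hs}, the integrand in \eqref{eq:psi} is at least $\sum_jz_j(P_W(S_j)-L(\rho))_+$, and integration gives \eqref{eq:super}. Applying \eqref{eq:super} to \eqref{eq:density} and averaging over $b$ yields $\E\,\Psi_L(P_{U|Y})\ge V/Z=\kappa V$.
\end{proof}

\begin{remark}
If the paths in Step 2 are restricted to single edges, the same proof gives \eqref{eq:opt} with all $L$-spread losses on the right and chains with $K=1$ on the left. The gain from longer chains is therefore exactly the gain from the triangle inequality.
\end{remark}

\begin{remark}
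Little is lost by integrating the small-ball probability. Let $L(\rho)=\min\{1,c\rho^t\}$; both examples of \cite{VEG} have $t=1$. If $\ell$ is $L$-spread, then \eqref{eq:spread} at radius $(1+1/t)\rho$ and Markov's inequality give $L_W(\rho)\le c(1+1/t)^t\rho^t$. So the loss $(1+1/t)\ell$ has small-ball probability at most $L$. Consequently, a bound that uses the pointwise condition $L_W\le L$ can exceed \eqref{eq:opt} by a factor of at most $1+1/t$.
\end{remark}

Stationary chains are well suited to high dimensions, because independent copies of one form a stationary chain of the same length for the product model. In particular, if the ends are independent, then \eqref{eq:main1} gives
\begin{equation}\label{eq:indep}
R\ge R_0/m
\end{equation}
for every metric loss on every power of the model. Here we used $\Psi_{L_W(\hat w,\cdot)}(P_W)=\E\,\ell(W,\hat w)$.

For finite $\W$ and $\X$ and odd $m$, define
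\begin{equation}
J_m=\min I(U;Y),
\end{equation}
the least Shannon information between the ends of a stationary chain of length $m$. Then $J_1=I(W;X)$, and $J_m$ is nonincreasing because a link can be traversed back and forth. Let $m^*$ be the least odd $m$ with $J_m=0$, or $\infty$ if there is none.

\begin{theorem}\label{thm:iid}
Let $\W$ and $\X$ be finite, and let the model consist of $N$ independent copies of $(W,X)$. Fix $\varepsilon>0$.
\begin{enumerate}
\item[(a)] Fix $\rho>0$ and an odd $m$. If metric losses $\ell_N$ satisfy $L_W(\rho)\le e^{-N(J_m+\varepsilon)}$, then $\liminf_NR\ge\rho/m$.
\item[(b)] For every odd $M$ there are metric losses $\ell_N$, with values in $\{1,3,\dots,M+2\}$, such that $R\to1$ and $L_W(m)\le e^{-N(J_m-\varepsilon)}$ for all odd $m\le M$ and all large $N$.
\item[(c)] The infimum of $R/R_0$, over all $N$ and all metric losses with $0<R_0<\infty$, equals $1/m^*$.
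\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $N$ independent copies of a chain attaining $J_m$, and let $\gamma=e^{N(J_m+\varepsilon/2)}$. By \eqref{eq:main2},
\[
mR\ge\rho\big(1-E_\gamma(P_{UY}^{\otimes N}\|(P_WP_Y)^{\otimes N})-\gamma L_W(\rho)\big).
\]
The divergence is at most the probability that the information density of the ends exceeds $\log\gamma$. This tends to $0$ by the law of large numbers. The last term tends to $0$ by assumption.

(b) Join $w^N$ to $x^N$ if their joint type is within $\delta$ of $P_{WX}$ in total variation. Let $\hat\W=\X^N$, and let $\ell_N$ be the distance in this bipartite graph, truncated at $M+2$. This loss is metric and at least $1$. The pair $(W^N,X^N)$ is an edge with probability tending to $1$, so $R\to1$.

If $\ell_N(w^N,x^N)\le m$, then $w^N$ and $x^N$ are joined by a walk with exactly $m$ edges. The joint type of its $m+1$ vertices is the law of a chain whose links are all within $\delta$ of $P_{WX}$. As $\delta\to0$, every limit point of such laws is a stationary chain. By compactness and continuity, we can therefore fix $\delta$ so that, for all odd $m\le M$, the joint type $\tau$ of $(w^N,x^N)$ has Mutual Information $I(\tau)\ge J_m-\varepsilon/2$.

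For fixed $x^N$, the sequences $w^N$ with joint type $\tau$ have prior probability at most $e^{-ND(\tau\|P_W\tau_X)}\le e^{-NI(\tau)}$ \cite[Ch.~2]{CK}. There are only polynomially many types, and the claim follows.

(c) The lower bound is \eqref{eq:indep}, and the case $m^*=1$ is immediate. Otherwise apply (b) with an odd $M<m^*$ and with $\varepsilon<J_M$. Then $L_W(M)\to0$, so $R_0\to M+2$ while $R\to1$. Take $M=m^*-2$, or let $M\to\infty$ if $m^*=\infty$.
\end{proof}

The losses in (b) have $L_W(\rho)=L_W(m)$ for $m<\rho<m+2$. Hence the threshold $J_m$ in (a) cannot be lowered for any $m$. A single link gives only the threshold $J_1$. As an illustration, take a uniform bit observed through a binary symmetric channel with crossover probability $q$, and let $mq\le1/2$. The ends differ with probability at most $mq$, with equality when the flips are disjoint. Thus $J_m=\log2-h_2(mq)$, where $h_2$ is the binary entropy.

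\section{Examples}\label{sec:examples}
We return to the two models of \cite{VEG}, now in arbitrary dimension and with an arbitrary metric loss. In both we replace the data by a sufficient statistic, which does not change $R$.

\subsection{Bernoulli Bias Estimation}
\begin{example}\label{ex:bern}
Let $W$ be uniform on $[0,1]^d$. For each $j$, a coin with bias given by the $j$th coordinate of $W$ is tossed $n\ge1$ times, independently of the others. The observation $X$ is the vector of head counts.
\end{example}

\begin{lemma}\label{lem:bern}
For $d=1$ and every odd $k\ge\sqrt{n+1}$, Example~\ref{ex:bern} has a stationary chain of length $2k+1$ with independent ends.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:bern}.
\end{proof}

\begin{corollary}
In Example~\ref{ex:bern}, for every $d$ and every metric loss,
\begin{equation}\label{eq:bern}
R\ge\frac{R_0}{2\sqrt{n+1}+5}.
\end{equation}
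\end{corollary}
\begin{proof}
Choose an odd $k$ with $\sqrt{n+1}\le k<\sqrt{n+1}+2$, and apply \eqref{eq:indep}.
\end{proof}

For $d=1$ and the absolute error, $R_0=1/4$ and $R\le1/(2\sqrt n)$. The order $n^{-1/2}$ in \eqref{eq:bern} is therefore optimal. In this case \eqref{eq:bern} is asymptotic to $0.125/\sqrt n$, while the closed-form bound of \cite{VEG} is $7/(72\sqrt{\pi n})\approx0.055/\sqrt n$. For this scalar loss a single link already gives the correct order. The interest of \eqref{eq:bern} is that it holds for every functional of any number of biases, although the Mutual Information grows linearly in $d$.

\subsection{Gaussian prior with Gaussian noise in $d$ dimensions}\label{sec:gauss}
\begin{example}\label{ex:gauss}
Let $W\sim N(0,I_d)$ be observed $n$ times in independent $N(0,\sigma^2I_d)$ noise, and put $\xi=n/\sigma^2$. Define $\theta\in(0,\pi/2)$ by $\sin\theta=(1+\xi)^{-1/2}$. The normalized sample mean is $X=W\cos\theta+Z\sin\theta$, where $Z\sim N(0,I_d)$ is independent of $W$.
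\end{example}

\begin{corollary}\label{cor:gauss}
In Example~\ref{ex:gauss}, let $m$ be the least odd integer with $m\theta\ge\pi/2$. For every $d$ and every metric loss,
\begin{equation}\label{eq:gauss}
R\ge R_0/m ,
\end{equation}
and no larger constant is valid for all $d$. If $\ell(w,\hat w)=\|w-\hat w\|$ for a norm, then \eqref{eq:main2} with $L=L_W$ gives this bound, and it is within a factor $\min\{3,\pi/2+2\sin\theta\}$ of $R$.
\end{corollary}
\begin{proof}
Let $\theta'=\pi/(2m)\le\theta$ and $a=\cos\theta/\cos\theta'\le1$. Take independent standard Gaussian vectors $G,G',Z_1,Z_2,\dots$ and put $V_j=G\cos j\theta'+G'\sin j\theta'$. For $i\le K=(m+1)/2$, set
\[
W_i=V_{2i-2},\qquad X_i=aV_{2i-1}+\sqrt{1-a^2}\,Z_i .
\]
Every link is a standard Gaussian pair with correlation $\cos\theta$. Since $V_0=G$ and $V_m=G'$, the ends are independent, and \eqref{eq:indep} applies.

For sharpness, choose $\theta''>\theta$ with $(m-2)\theta''<\pi/2$. For nonzero $w,\hat w$, let $\ell(w,\hat w)$ be the least positive odd $j$ with $\angle(w,\hat w)\le j\theta''$. This loss is bounded and metric. As $d\to\infty$, we have $\angle(W,X)\to\theta$ and $\angle(W,\hat w)\to\pi/2$ in probability, and the law of the latter angle does not depend on $\hat w$. Hence $R\to1$ and $\liminf R_0\ge m$.

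For a norm, Anderson's inequality \cite{And} gives $L_W(\rho)=P_W(\|W\|\le\rho)$. Therefore $\Psi_{L_W}(P_W)=\E\|W\|=R_0$. The posterior is Gaussian with covariance $\sin^2\theta\,I_d$, so $R=R_0\sin\theta$. The ratio of $R$ to the bound is $m\sin\theta<\pi/2+2\sin\theta$. It is also less than $3$, since either $m=3$ or $\theta<\pi/6$.
\end{proof}

For $d=1$ and the absolute error, \eqref{eq:gauss} is at least $0.26\sin\theta$, and exceeds $0.5\sin\theta$ for large $n$. The closed-form bound of \cite{VEG} is about $0.099\sin\theta$.

Shorter chains are also explicit. For any odd $m<\pi/(2\theta)$, the same construction with $\theta'=\theta$ has ends with correlation $\cos m\theta$. In Corollary~\ref{cor:f} one then uses the $f$--Mutual Information of Example~\ref{ex:gauss} with $\xi$ replaced by $\cot^2m\theta$.

Finally, we show that no choice of divergence in the earlier bounds can match Corollary~\ref{cor:gauss}.

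\begin{lemma}\label{lem:barrier}
Fix $\xi>0$ in Example~\ref{ex:gauss}. There is a constant $C=C(\xi)$ such that, for all large $d$, some observation $\tilde X$ of $W$ satisfies $\E\|W-\tilde X\|_\infty\le C$ and
\begin{equation}\label{eq:barrier}
D_f(P_{W\tilde X}\|P_WP_{\tilde X})\le D_f(P_{WX}\|P_WQ)
\end{equation}
for all convex $f$ and all laws $Q$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:barrier}.
\end{proof}

Consider a lower bound that is valid for every observation model and depends on the model only as a nonincreasing function of $f$--Mutual Informations, $f$--informativities, Sibson informations or Neyman--Pearson converses. It may use all of these at once, together with the entire prior and loss. This class contains the estimator-independent form of \eqref{eq:source}, the corresponding bounds of \cite{XR,CGZ,EVG,Esp}, and the rate-distortion bounds of \cite{ZZ}.

By \eqref{eq:barrier}, the value of such a bound for $X$ is at most its value for $\tilde X$. For the maximum norm it is therefore at most $C$. In contrast, \eqref{eq:gauss} is asymptotic to $\sqrt{2\log d}/m$, which is the true order of $R$.

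\appendix

\subsection{Proof of Lemma~\ref{lem:bern}}\label{app:bern}
We lift the model to the unit sphere $S^2$. If $u$ is uniform on $S^2$, then $h(u)=(1+u_3)/2$ is uniform on $[0,1]$. If $\Gamma$ is the angle between two independent uniform points, then $\cos^2(\Gamma/2)$ is uniform on $[0,1]$. Define $\Theta\in[0,\Gamma]$ by
\[
\cos^{n+1}(\Theta/2)=\cos(\Gamma/2).
\]
The function $-\log(\cos s)/s^2$ increases on $(0,\pi/2)$, since its power series has positive coefficients. Hence, almost surely,
\begin{equation}\label{eq:angles}
\Theta\le\Gamma\le\sqrt{n+1}\,\Theta\le k\Theta .
\end{equation}

\emph{One step.} Let $(u,u')$ be a rotation-invariant pair whose angle has the law of $\Theta$. Its density with respect to two independent uniform points is $(n+1)\cos^{2n}(\angle(u,u')/2)$, which is Berezin's kernel \cite{Ber}. Put $w=h(u)$ and $w'=h(u')$, and let $\psi$ be the difference of longitudes. Then
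\[
\cos^2\frac{\angle(u,u')}2=\Big|\sqrt{ww'}+e^{i\psi}\sqrt{(1-w)(1-w')}\Big|^2 .
\]
Averaging the $n$th power over $\psi$ with Parseval's identity shows that $(w,w')$ has density
\[
(n+1)\sum_{x=0}^n\binom nx^2(ww')^x\big((1-w)(1-w')\big)^{n-x}.
\]
This is also the density of $(W,W')$ when $W'$ is drawn from the posterior given $X$, conditionally independently of $W$. In that triple, both $(W,X)$ and $(W',X)$ have law $P_{WX}$.

\emph{A polygon.} We construct points $u_0,\dots,u_k$, measurably in $\Gamma$, with consecutive angles $\Theta$ and with $\angle(u_0,u_k)=\Gamma$. Note that $k\ge3$. Put $u_0$ on the equator at longitude $0$. Put $u_1,u_3,\dots,u_k$ on the equator, equally spaced from longitude $\Theta$ to longitude $\Gamma$. Their spacing is $2\alpha$, where $\alpha=(\Gamma-\Theta)/(k-1)$.

By \eqref{eq:angles} and $\Gamma\le\pi$, we have $\alpha\le\Theta\le\pi-\alpha$. So there is $\beta\in[0,\pi]$ with $\cos\alpha\cos\beta=\cos\Theta$. For even $i\ge2$, obtain $u_i$ by starting at the midpoint of $u_{i-1}$ and $u_{i+1}$ and travelling through the angle $\beta$ along the great circle that heads north. By the spherical law of cosines, $u_i$ is at angle $\Theta$ from both neighbours.

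\emph{The chain.} Let $O$ be a uniformly random rotation, independent of $\Gamma$, and put $W_{i+1}=h(Ou_i)$ for $0\le i\le k$. Each pair $(W_i,W_{i+1})$ has the law of $(W,W')$. The pair $(Ou_0,Ou_k)$ is rotation-invariant with angle $\Gamma$, so $W_1$ and $W_{k+1}$ are independent.

Given these points, draw $X_i$ for $i\le k$ from the law of $X$ given $(W,W')=(W_i,W_{i+1})$. Draw $X_{k+1}$ from $P_{X|W=W_{k+1}}$. All $2k+1$ links have law $P_{WX}$, and $X_{k+1}$ is independent of $W_1$. \hfill$\square$

\subsection{Proof of Lemma~\ref{lem:barrier}}\label{app:barrier}
Up to an affine term, every convex function on $(0,\infty)$ is a positive mixture of the functions $(t-\gamma)_+$ and $(\gamma-t)_+$; see \cite{LV}. The divergence generated by the latter is $E_\gamma+\gamma-1$. It therefore suffices to prove \eqref{eq:barrier} for every $E_\gamma$.

Let $p(x|w)$ be the density of the observation, and let $W'$ be an independent copy of $W$. By Cauchy--Schwarz, every $Q$ satisfies
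\begin{align*}
\Big(\int\!\sqrt{dP_{WX}\,d(P_WQ)}\Big)^2&\le\int\Big(\E\sqrt{p(x|W)}\Big)^2dx\\
&=\E\,e^{-\xi\|W-W'\|_2^2/8}\\
&=(1+\xi/2)^{-d/2}.
\end{align*}
Put $\bar\gamma=d^{-2}(1+\xi/2)^{d/2}$. Since $\min(r,\gamma)\le\sqrt{\gamma r}$, equation \eqref{eq:hs} gives
\begin{equation}\label{eq:small}
1-E_\gamma(P_{WX}\|P_WQ)\le1/d\qquad\text{for }\gamma\le\bar\gamma .
\end{equation}

Round each coordinate of $W$ to the nearest point of $\Delta\mathbb Z$. The entropy of one rounded coordinate tends to $0$ as $\Delta\to\infty$. Fix $\Delta$ so that it is less than $\frac12\log(1+\xi/2)$. Let $q(W)$ be the rounded vector if its cell has probability at least $1/\bar\gamma$, and let $q(W)=0$ otherwise. By Chebyshev's inequality for the log-probability of the cell, the second case has probability $O(1/d)$. The cell at the origin is the most likely one. So, for large $d$, every value of $q(W)$ has probability at least $1/\bar\gamma$.

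Let $\tilde X=q(W)$ with probability $1-1/d$, and $\tilde X=q(W')$ otherwise. Outside an event of probability $O(1/d)$, we have $\|W-\tilde X\|_\infty\le\Delta/2$. On that event the error is at most $\|W\|_\infty+\|W'\|_\infty+\Delta/2$. Since $\E\|W\|_\infty^2=O(\log d)$, Cauchy--Schwarz gives $\E\|W-\tilde X\|_\infty\le\Delta/2+o(1)$.

The density of $P_{W\tilde X}$ with respect to $P_WP_{\tilde X}$ is
\[
\frac1d+\Big(1-\frac1d\Big)\frac{\one\{q(w)=\tilde x\}}{P_{\tilde X}(\tilde x)}\in\Big[\frac1d,\bar\gamma\Big].
\]
If $\gamma\le1/d$ or $\gamma\ge\bar\gamma$, then $1-E_\gamma(P_{W\tilde X}\|P_WP_{\tilde X})=\min\{1,\gamma\}$, the largest value possible. For the remaining $\gamma$ this quantity is at least $1/d$, and \eqref{eq:small} completes the proof. \hfill$\square$

\end{document}
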